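# A SHARP TUNING THRESHOLD FOR THE GLOBAL MINIMIZER OF PENALIZED K-REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized $K$-regression divides strata into $K$ groups and fits a sparse regression to each, giving every group the same penalty weight. We ask how small the tuning parameter can be before the global minimizer fails. We assume independent Gaussian covariates and errors, a fixed number of separated sparse groups, a growing average stratum size, dimension $p\ge n^{1+c}$, and tuning of order $\sqrt{\log p/n}$. We find the exact threshold, which is the same for the LASSO, SCAD and MCP. Above it, the partition is estimated consistently. Below it, the number of irrelevant variables selected is at least of order $n/\log p$. The threshold can exceed the one for a known partition, and between the two a positive share of the data is misclassified. For equally large groups at mutual distance $\Delta$, with noise level $\sigma$, this gap exists exactly when $K>1+2\Delta^2/\sigma^2$, and the ratio of the thresholds grows like $\sqrt K$. Scaling each penalty with the square root of the fitted group size removes the gap. Under further conditions on the stratum sizes and the tuning, consistency improves to exact recovery of the partition.

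*Key words and phrases:* Concave penalty, Gaussian comparison, global minimizer, integrative analysis, K-regression, oracle property, phase transition.

## 1. Introduction

Data pooled from many regions, firms or periods come in strata, and one stratum is often too small to support its own regression. Latent group models let the strata share a few coefficient vectors (Bonhomme and Manresa (2015); Su, Shi and Phillips (2016)). For high-dimensional covariates, Huang et al. (2023) introduced $K$-regression. It minimizes, over partitions and coefficients, the residual sum of squares plus a sparsity penalty with weight $n/K$ for each group. Their theory concerns local minimizers and does not locate the smallest usable tuning parameter. Their algorithms, however, use several starts and neighborhood search, and so aim at the global minimizer.

The weight $n/K$ suits a group of average size. But the objective is minimized over all partitions, and a union of several groups is larger than average. On such a union, the penalty may be too weak to exclude irrelevant variables. The gain from fitting noise can then outweigh the loss from merging different groups. We ask exactly when this happens.

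The choice of weights has been discussed for mixture likelihoods. Khalili and Chen (2007) multiply each penalty by the mixing proportion, and Städler, Bühlmann and van de Geer (2010) consider its powers $0$, $1/2$ and $1$. Square-root weights are thus not new. For a single regression, Wainwright (2009) gives sharp selection thresholds, and Zhang and Zhang (2012) study global minimizers under concave penalties. For sparse panels, Zhu, Jin and Han (2026) recover the groups by hierarchical clustering and prove an oracle property for the SCAD on the resulting clusters. Lederman et al. (2026) show that Lloyd's algorithm can have many poor fixed points in high dimensions. The failure studied here belongs to the objective itself, so better optimization does not cure it. We know of no earlier sharp threshold for the joint minimization.

Under the Gaussian model and the conditions of Section 3.1, we obtain three results. First, the LASSO objective reduces to a deterministic problem about merging the true groups. Second, for the LASSO, SCAD and MCP, the critical tuning parameter $\lambda^*$ is given, to first order, by
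$$\frac nK\lambda^*=\sqrt{2\log(p/n)}\ \max_{A}\sqrt{N_A}\Big(\sqrt{\sigma^2+V_A}-\sqrt{V_A}\Big).$$
Here $A$ ranges over nonempty sets of true groups, $N_A$ is their total sample size, and $V_A$ is the variance of their coefficient vectors. Singletons give the threshold for a known partition, and larger sets give the price of estimating it. Third, square-root weights eliminate this price.

Our probabilistic tools are known. The lower bound in Lemma 1 adapts an argument of Raskutti, Wainwright and Yu (2010) and Zhou et al. (2021). Its interpolation part is a sharp form of the $\ell_1$ quotient property (Gluskin (1989); Wojtaszczyk (2010); see also Wang, Donhauser and Yang (2022)).

Section 2 defines the estimators, Section 3 states the results, and Section 4 illustrates them. Section 5 concludes, and Section 6 contains the proofs.

## 2. Models and Estimators

### 2.1. The K-regression model

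Stratum $m\in\{1,\dots,M\}$ has $n_m$ observations, and $n=\sum_mn_m$. For an unknown deterministic partition $\mathcal G_0=(\mathcal G_{01},\dots,\mathcal G_{0K})$,
$$Y_m=X_m\alpha_{0k}+\epsilon_m,\qquad m\in\mathcal G_{0k},\quad \alpha_{0k}\in\mathbb R^p. \tag{2.1}$$
For a set $G$ of strata, $Y_G$ and $X_G$ denote the stacked data and $N_G$ their sample size. We write $N_k=N_{\mathcal G_{0k}}$.

### 2.2. Estimators and computation

Let $p_\lambda$ be the LASSO penalty, the SCAD with $a>2$ (Fan and Li (2001)), or the MCP with $a>1$ (Zhang (2010)). Put $\mu=\lambda\sqrt{n/K}$, and define
$$\ell(\alpha,\mathcal G)=\sum_{k=1}^Kf_{\mathcal G_k}(\alpha_k),\qquad f_G(b)=\frac12\|Y_G-X_Gb\|^2+\sum_{j=1}^pp_\mu\big(\sqrt{W_G}\,|b_j|\big). \tag{2.2}$$
Groups may be empty. We consider two choices of $W_G$.

- **Equal weights:** $W_G=n/K$. The penalty is then $(n/K)\sum_jp_\lambda(|b_j|)$, and (2.2) is the objective of Huang et al. (2023).
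- **Size-adapted weights:** $W_G=N_G$.

The two objectives agree on partitions into groups of equal size. We let $(\widehat\alpha,\widehat{\mathcal G})$ be any global minimizer of (2.2), and $\widetilde\alpha$ any minimizer of $\ell(\cdot,\mathcal G_0)$.

**Remark 1.** Size-adapted weights need only a small change to the alternating algorithm. The map $N\mapsto\sum_jp_\mu(\sqrt N|\alpha_{kj}|)$ is concave. Let $\phi_k$ be its derivative at the current size of the nonempty group $k$. Assigning stratum $m$ to the group minimizing $\frac12\|Y_m-X_m\alpha_k\|^2+n_m\phi_k$ minimizes a tangent majorant, and so does not increase (2.2).

## 3. Theoretical Results

### 3.1. Notation and conditions

Let $S$ be the union of the supports of the $\alpha_{0k}$, and let $q=|S|$, $n_{\min}=\min_mn_m$ and $L=\sqrt{2\log(p/n)}$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The letters $c$ and $C$ denote positive constants.

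(C1) The entries of the $X_m$ are independent $N(0,1)$ variables. The errors are independent $N(0,\sigma^2)$ variables, independent of the design, with $\sigma>0$ fixed.

(C2) $K\ge2$ is fixed, $N_k/n\to\pi_k>0$, $\|\alpha_{0k}\|=O(1)$, and $\|\alpha_{0k}-\alpha_{0l}\|\to\Delta_{kl}>0$ for $k\ne l$.

(C3) $p\ge n^{1+c}$ for some $c>0$, $q\log p=o(n)$, and $M=o(n)$.

(C4) $\lambda\sqrt n/(KL)\to x\in(0,\infty)$.

(C5) (i) $n_{\min}\gg\log n+(q\log p)^2/n$; (ii) for every $k$, $\liminf\mu\sqrt{W_{\mathcal G_{0k}}}\big/\big(\sigma\sqrt{2N_k\log p}\big)>1$.

Condition (C3) lets the average stratum size diverge arbitrarily slowly. Condition (C4) places $\lambda$ on the usual scale, with $x$ as its constant. We use (C5) only for exact recovery. Its first part allows strata with far fewer than $q\log p$ observations. Its second part is the usual level for excluding all irrelevant variables when the partition is known.

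The *composition* of a set $G$ is the vector $\nu$ with entries $\nu_k=N_{G\cap\mathcal G_{0k}}/n$. Put
$$|\nu|=\sum_k\nu_k,\qquad V(\nu)=\frac1{|\nu|^2}\sum_{k<l}\nu_k\nu_l\Delta_{kl}^2,\qquad r(\nu)^2=|\nu|\{\sigma^2+V(\nu)\},$$
with $V(0)=0$. We write $r_G=r(\nu)$, $\nu_G=|\nu|$ and $x_G=x\sqrt{KW_G/n}$. For $A\subset\{1,\dots,K\}$, let $\pi_A$, $V_A$ and $r_A$ be the values of $|\nu|$, $V$ and $r$ at $\nu_k=\pi_kI(k\in A)$.

The Huber function is
$$H_x(r)=\max_{0\le y\le x}(yr-y^2/2),\qquad r\ge0.$$
It equals $r^2/2$ for $r\le x$, and $xr-x^2/2$ otherwise.

Finally, $\mathrm{err}(\mathcal G)$ is the share of observations in wrongly labelled strata, minimized over permutations of the labels. Estimates are always labelled by a minimizing permutation.

### 3.2. The LASSO objective

**Theorem 1 (Limit of the objective).** *Assume (C1)–(C4) and the LASSO penalty.*

*(i) For either choice of weights,*
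$$\max_{\mathcal G}\Big|\frac1n\min_\alpha\ell(\alpha,\mathcal G)-\sum_kH_{x_{\mathcal G_k}}(r_{\mathcal G_k})\Big|=o_p(1).$$

*(ii) With equal weights,*
$$\frac1n\ell(\widehat\alpha,\widehat{\mathcal G})=\min_{\mathcal P}\sum_{A\in\mathcal P}H_x(r_A)+o_p(1), \tag{3.1}$$
*where $\mathcal P$ ranges over set partitions of $\{1,\dots,K\}$. If the partition into singletons is the only minimizer, then $\mathrm{err}(\widehat{\mathcal G})=o_p(1)$. If it is not a minimizer, then $\mathrm{err}(\widehat{\mathcal G})\ge c$ w.h.p.*

*(iii) With size-adapted weights, $\mathrm{err}(\widehat{\mathcal G})=o_p(1)$ for every $x>0$.*

The irrelevant variables thus turn the squared residual norm of a whole group into its Huber function. With equal weights, the cost of a large group grows only as the square root of its size, which rewards merging.

### 3.3. The threshold with equal weights

Define
$$x^\circ=\sigma\sqrt{\max_k\pi_k},\qquad x^*=\max_{A\ne\emptyset}x_A,\qquad x_A=\sqrt{\pi_A}\Big(\sqrt{\sigma^2+V_A}-\sqrt{V_A}\Big).$$
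Singletons give $x^*\ge x^\circ$. The corresponding tuning parameters are $\lambda^\circ=Kx^\circ L/\sqrt n$ and $\lambda^*=Kx^*L/\sqrt n$.

**Theorem 2 (Sharp threshold).** *Assume (C1)–(C4), equal weights, and any of the three penalties.*

*(i) If $x>x^*$, then $\mathrm{err}(\widehat{\mathcal G})=o_p(1)$ and $\max_k\|\widehat\alpha_k-\alpha_{0k}\|=o_p(1)$. If (C5) also holds, then $\widehat{\mathcal G}=\mathcal G_0$ w.h.p.*

*(ii) If $x<x^*$, then w.h.p. some $\widehat\alpha_k$ has at least $cn/\log p$ nonzero entries outside $S$. If $x^\circ<x<x^*$, then also $\mathrm{err}(\widehat{\mathcal G})\ge c$ w.h.p.*

*(iii) Under (C5), whether or not $x>x^*$, w.h.p. $\widetilde\alpha$ is a local minimizer of $\min_{\mathcal G}\ell(\cdot,\mathcal G)$, with $\mathcal G_0$ as its unique best partition.*

With the partition fixed at $\mathcal G_0$, the same proof gives the threshold $x^\circ$ for $\widetilde\alpha$. Between the two thresholds, and under (C5), the oracle solution is a local minimizer while the global minimizer is inconsistent.

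**Corollary 1 (Equidistant groups).** *Let $\pi_k=1/K$ and $\Delta_{kl}=\Delta$ for all $k\ne l$, and put $\rho=\Delta^2/(2\sigma^2)$. Then*
$$\frac{x^*}{x^\circ}=\max\Big\{1,\ \sqrt{K+\rho(K-1)}-\sqrt{\rho(K-1)}\Big\}. \tag{3.2}$$
*Hence $x^*>x^\circ$ exactly when $K>1+2\Delta^2/\sigma^2$. In that case, under (C1)–(C4) with $x<x^*$, the LASSO with equal weights puts all but $o_p(n)$ observations into one group.*

### 3.4. Size-adapted weights

**Theorem 3 (No price for the unknown partition).** *Assume (C1)–(C4), size-adapted weights, and any of the three penalties. If $x>\sigma/\sqrt K$, the conclusions of Theorem 2(i) hold. If $x<\sigma/\sqrt K$, then w.h.p. some $\widehat\alpha_k$ has at least $cn/\log p$ nonzero entries outside $S$.*

At this threshold, the penalty on group $k$ has slope $\sigma\sqrt{N_k}L$ at zero, which is what that group would need on its own. No smaller rule works for all separations.

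**Proposition 1.** *Assume (C1)–(C4) and $\max_mn_m=o(n)$. Let $W_G=nw(N_G/n)$, with $w\ge0$ continuous on $[0,1]$. Suppose that $Kx^2w(v)<\sigma^2v$ for some $v\in(0,1]$. There is $\Delta_0=\Delta_0(K,x,w,\sigma)>0$ such that, if all $\Delta_{kl}<\Delta_0$, then w.h.p. some $\widehat\alpha_k$ has at least $cn/\log p$ nonzero entries outside $S$.*

In particular, a slope proportional to $N_G^\gamma$ with $\gamma>1/2$ fails for close groups, whatever the value of $x$.

Raising $\lambda$ does not fully repair equal weights, because weak coefficients are then lost. Let $d_n$ be the smallest nonzero $|\alpha_{0kj}|$. By *two-layer recovery* we mean that $\widehat{\mathcal G}=\mathcal G_0$ and that every $\widehat\alpha_k$ has the support of $\alpha_{0k}$.

**Corollary 2 (Minimal signal).** *Assume (C1)–(C3) and (C5)(i), with $N_k=n/K$, $q$ bounded and $\log n=o(\log p)$. Take any of the three penalties.*

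*(i) With equal weights, two-layer recovery holds w.h.p. for a suitable $\lambda$ if $\liminf d_n/\lambda^*>1$. Its probability tends to zero for every deterministic sequence $\lambda$ if $\limsup d_n/\lambda^*<1$.*

*(ii) With size-adapted weights, it holds w.h.p. for a suitable $\lambda$ if $\liminf d_n/\lambda^\circ>1$.*

## 4. Numerical Illustration

Table 1 evaluates (3.2); its entries are limits, not simulation results. In the setting of Corollary 2, each entry is the factor by which equal weights raise the smallest recoverable coefficient. For fixed $\rho$ and large $K$, the factor is asymptotic to $\sqrt K(\sqrt{1+\rho}-\sqrt\rho)$.

Table 1. The ratio $\lambda^*/\lambda^\circ$ for equidistant groups of equal size.

| $\Delta/\sigma$ | $K=2$ | $K=5$ | $K=10$ | $K=20$ | $K=50$ |
|---|---|---|---|---|---|
| 0.5 | 1.10 | 1.64 | 2.27 | 3.19 | 5.02 |
| 1 | 1 | 1.23 | 1.69 | 2.35 | 3.68 |
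| 2 | 1 | 1 | 1.05 | 1.45 | 2.27 |

## 5. Conclusion

With equal weights, the tuning parameter must control overfitting on every union of groups. Under the Gaussian model, we have determined the resulting threshold and shown that square-root weights remove the excess. We have not treated correlated designs, growing $K$, or the boundary $x=x^*$. We also do not claim that the global minimizer can be computed in polynomial time.

## 6. Supplementary Material: Proofs

We use $\pi_k$, $\Delta_{kl}$ and $x$ also for their finite-sample values; by continuity, this changes the formulas by $o(1)$. Write $b'=b_{S^c}$ and $D(b)=L\|b'\|_1/\sqrt n$. For a nonempty set $G$ with composition $\nu$, put $\bar\alpha_G=\sum_k\nu_k\alpha_{0k}/\nu_G$ and
$$r_G(b)^2=\sum_k\nu_k(\sigma^2+\|b-\alpha_{0k}\|^2)=r_G^2+\nu_G\|b-\bar\alpha_G\|^2.$$

Each penalty $p_\mu$ is $\mu$-Lipschitz and lies between the MCP and the LASSO. The MCP equals $\max_{0\le\theta\le1}\{\theta\mu u-\theta^2u^2/(2a)\}$. Therefore
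$$\theta\mu u-\frac{\theta^2u^2}{2a}\le p_\mu(u)\le\mu u,\qquad u\ge0,\quad0\le\theta\le1. \tag{6.1}$$
For the LASSO, any fixed $a>1$ may be used. Since $q\log p=o(n)$, the penalty of a bounded vector supported on $S$ is $o(n)$. In particular,
$$\ell(\widehat\alpha,\widehat{\mathcal G})\le\ell(\alpha_0,\mathcal G_0)=n\sigma^2/2+o_p(n). \tag{6.2}$$

### 6.1. Gaussian estimates

Let $Z\in\mathbb R^{N\times d}$, $g\in\mathbb R^N$ and $\xi\in\mathbb R^d$ have independent $N(0,1)$ entries. We use three standard facts.

**(F1)** (Davidson and Szarek (2001).) With probability at least $1-2e^{-t^2/2}$,
$$\big|\|Zu\|-\sqrt N\|u\|\big|\le(\sqrt d+t)\|u\|\quad\text{for all }u.$$

**(F2)** For $B>0$, with probability at least $1-e^{-t^2/2}$,
$$|\xi^\top v|\le B\|v\|_1+\big\{(2de^{-B^2/2}/B^3)^{1/2}+t\big\}\|v\|\quad\text{for all }v.$$
Indeed, the distance from $\xi$ to $[-B,B]^d$ is a 1-Lipschitz function of $\xi$, with second moment at most $2de^{-B^2/2}/B^3$.

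**(F3)** (Gordon (1988); see also Thrampoulidis, Oymak and Hassibi (2015).) For continuous maps $e$, $v$ and $\tau$ on a compact index set,
$$P\{\exists b:\|e(b)+Zv(b)\|<\tau(b)\}\le2P\big\{\exists b:\big\|e(b)+\|v(b)\|g\big\|+\xi^\top v(b)\le\tau(b)\big\}.$$
Taking increasing balls extends this to the index set $\mathbb R^p$.

**Lemma 1.** *Under (C1)–(C3), for each $\delta\in(0,1)$, the following hold w.h.p., simultaneously for all $G$.*

*(i) If $\nu_G\ge\delta$, then $n^{-1/2}\|Y_G-X_Gb\|\ge(1-\delta)r_G(b)-D(b)$ for all $b$.*

*(ii) $n^{-1/2}\|Y_G-X_Gb\|\le r_G(b)+\delta$ for all $b$ in the convex hull of the $\alpha_{0k}$.*

*(iii) Every $y\in\mathbb R^{N_G}$ equals $X_{G,S^c}v$ for some $v$ with $\|v\|_1\le(1+\delta)\|y\|/L$.*

*Proof.* Fix $G$ and a small $\delta_1>0$. Apply (F1) to the $q+2$ columns $(\epsilon/\sigma,X_S,g)$ on the rows of each $G\cap\mathcal G_{0k}$, with $u=(\sigma,(\alpha_{0k}-b)_S,\|b'\|)$. Combining the $K$ blocks by the triangle inequality gives
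$$\Big|n^{-1/2}\big\|Y_G-X_{G,S}b_S+\|b'\|g\big\|-r_G(b)\Big|\le C\delta_1(1+\|b\|)\quad\text{for all }b.$$
By (F2) with $B=L$, we also have $n^{-1/2}|\xi^\top b'|\le D(b)+\delta_1\|b\|$ for all $b$. Both bounds hold except with probability $Ce^{-c\delta_1^2n}$, and there are only $2^M=e^{o(n)}$ sets $G$.

The first bound gives (ii). If $\nu_G\ge\delta$, then $1+\|b\|\le C\delta^{-1/2}r_G(b)$. Thus (i) follows for small $\delta_1$ from (F3), applied conditionally on $(X_S,\epsilon)$ with $Z=-X_{G,S^c}$ and $v(b)=b'$.

For (iii), let $Z$ be the full $n\times(p-q)$ matrix of irrelevant covariates. For large $n$, we have $P\{|N(0,1)|>(1-\delta_1)L\}\ge(n/p)^{1-\delta_1}$. Hence, for a fixed unit vector $u$,
$$P\{\|Z^\top u\|_\infty\le(1-\delta_1)L\}\le\exp\{-n(p/n)^{\delta_1}/2\}.$$
A net of mesh $1/(3\sqrt p)$ on the unit sphere has at most $e^{Cn\log p}$ points, and $(p/n)^{\delta_1}\gg\log p$. Also $\|Z\|\le3\sqrt p$ w.h.p. Therefore $\|Z^\top u\|_\infty\ge(1-\delta_1)L-1$ for all unit $u$, w.h.p. By duality, the image under $Z$ of the unit $\ell_1$ ball contains the Euclidean ball of that radius. Projecting onto the rows of $G$ proves (iii). ∎

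### 6.2. The cost of one group

**Lemma 2.** *Assume (C1)–(C4), and put $\kappa=1/(aKx^2)$. For fixed $\eta\in(0,1)$, uniformly in $G$ and $b$,*
$$n^{-1}\min f_G\le H_{x_G}(r_G)+o_p(1), \tag{6.3}$$
$$n^{-1}f_G(b)\ge\min\Big\{H_{x_G}\Big(\sqrt{r_G^2+\eta\nu_G\|b-\bar\alpha_G\|^2}\Big),\ \frac{(1-\eta)\nu_G}{2\kappa}\Big\}-o_p(1). \tag{6.4}$$
*The bound (6.3) holds for any weights with $W_G/n$ bounded, and also for $x=0$.*

*Proof.* Let $e=Y_G-X_G\bar\alpha_G$ and $s=\|e\|/\sqrt n$, so that $s\le r_G+\delta$. Put $\theta=(1-x_G/s)_+$. Take $b_S=(\bar\alpha_G)_S$, and use Lemma 1(iii) to solve $X_{G,S^c}b'=\theta e$. By (6.1),
$$n^{-1}f_G(b)\le\tfrac12(1-\theta)^2s^2+(1+\delta)x_G\theta s+o(1)=H_{x_G}(s)+O(\delta)+o(1).$$
This proves (6.3).

If $\nu_G<\delta$, then (6.4) holds up to $O(\delta)$ because $f_G\ge0$. Otherwise, let $t=\|b'\|^2$ and $y\in[0,x_G]$. By (6.1) with $\theta=y/x_G$, the penalty divided by $n$ is at least $yD(b)-\kappa y^2t/2$. By Lemma 1(i) and the inequality $z^2/2\ge yz-y^2/2$, the loss divided by $n$ is at least $y\{(1-\delta)r_G(b)-D(b)\}-y^2/2$. When we add these bounds, the terms in $D(b)$ cancel.

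Put
$$R^2=(1-\delta)^2\big(r_G^2+\eta\nu_G\|b-\bar\alpha_G\|^2\big),\qquad w=(1-\delta)^2(1-\eta)\nu_G.$$
Then $(1-\delta)^2r_G(b)^2\ge R^2+wt$, and so
$$n^{-1}f_G(b)\ge\varphi(t):=\max_{0\le y\le x_G}\Big\{y\sqrt{R^2+wt}-\frac{y^2}2(1+\kappa t)\Big\}.$$

Hold $R$ and $w$ fixed. We claim that $\varphi(t)\ge\min\{H_{x_G}(R),w/(2\kappa)\}$ for all $t\ge0$. The set $I$ on which $\sqrt{R^2+wt}\ge x_G(1+\kappa t)$ is a compact interval, possibly empty. Outside $I$, and at its positive endpoints, the unconstrained maximizer is feasible. There
$$\varphi(t)=\frac{R^2+wt}{2(1+\kappa t)}\ge\min\Big\{\frac{R^2}2,\frac w{2\kappa}\Big\}.$$
On $I$, the maximizer is $y=x_G$, so $\varphi$ is concave and attains its minimum at an endpoint. Since $\varphi(0)=H_{x_G}(R)\le R^2/2$, the claim follows.

Finally, $H_x\{(1-\delta)r\}\ge(1-\delta)^2H_x(r)$, and the minimum in (6.4) is bounded. Letting $\delta\to0$ proves (6.4). ∎

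We need two further observations. First, $r(\nu)^2=\min_b\sum_k\nu_k(\sigma^2+\|b-\alpha_{0k}\|^2)$ is concave in $\nu$, and $u\mapsto H_x(\sqrt u)$ is concave and increasing. Hence
$$\nu\mapsto H_x\{r(\nu)\}\ \text{ is concave.} \tag{6.5}$$

Second, let $\nu^1,\dots,\nu^K$ be the compositions of the groups of $\mathcal G$. Then
$$\max_l\max_{k\ne k'}\nu^l_k\nu^l_{k'}\to0\quad\text{implies}\quad\mathrm{err}(\mathcal G)\to0. \tag{6.6}$$
To see this, choose $l(k)$ with $\nu_k^{l(k)}\ge\pi_k/K$. All other entries of $\nu^{l(k)}$ tend to zero. The map $k\mapsto l(k)$ is therefore eventually a bijection, which gives (6.6).

### 6.3. Proof of Theorem 1

Part (i) is Lemma 2, with $a$ so large that the second term in (6.4) exceeds $r_G^2/2$.

For (ii), fix $\mathcal G$. Give each true group $k$ a random label, equal to $l$ with probability $\nu^l_k/\pi_k$, independently over $k$. The labels induce a random set partition $\mathcal P$. By (6.5) and Jensen's inequality,
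$$\sum_lH_x\{r(\nu^l)\}\ge E\sum_{A\in\mathcal P}H_x(r_A). \tag{6.7}$$
Every set partition is realized by merging true groups, so (3.1) follows.

If the singletons are the only minimizer, the right side of (6.7) exceeds the minimum by at least $c\nu^l_k\nu^l_{k'}$, for any $l$ and $k\ne k'$. Now apply (6.6). If the singletons are not a minimizer, continuity excludes all partitions with small error.

For (iii), note that
$$H_{x_G}(r_G)=\nu_GH_{x\sqrt K}\big(\sqrt{\sigma^2+V(\nu)}\big)\ge\nu_GH_{x\sqrt K}(\sigma)+c\max_{k\ne k'}\nu_k\nu_{k'}. \tag{6.8}$$
The first terms on the right sum to the limiting value at $\mathcal G_0$, so (6.6) applies again. ∎

### 6.4. Consistency and failure

**Consistency in Theorems 2 and 3.** Put $\Gamma(\nu)=H_{x_G}(r_G)-\sigma^2\nu_G/2$. We first show that
$$\Gamma(\nu)\ge c\max_{k\ne k'}\nu_k\nu_{k'}. \tag{6.9}$$
For size-adapted weights with $x\sqrt K>\sigma$, this is (6.8).

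For equal weights, $x_A$ is the smaller root of $xr_A-x^2/2=\sigma^2\pi_A/2$. When $x>x^*$, the function $\Gamma$ therefore vanishes at the empty set and at single true groups. It is positive at every union of two or more true groups. Include each $k$ in a random union independently with probability $\nu_k/\pi_k$. Then (6.5) and Jensen's inequality give (6.9).

In both cases $Kx^2>\sigma^2$, so we can choose $\eta$ with $(1-\eta)/\kappa>\sigma^2$. By (6.4) and (6.9), every group satisfies
$$n^{-1}f_G(b)-\sigma^2\nu_G/2\ge c\max_{k\ne k'}\nu_k\nu_{k'}-o_p(1).$$
Sum over the groups, and use (6.2) and (6.6). This gives $\mathrm{err}(\widehat{\mathcal G})=o_p(1)$, and shows that each left side is $o_p(1)$ at the minimizer.

Each estimated group now has a share bounded away from zero. Hence the first term in (6.4) must be $\sigma^2\nu_G/2+o_p(1)$. This forces $\|\widehat\alpha_k-\bar\alpha_{\widehat{\mathcal G}_k}\|=o_p(1)$, and thus $\|\widehat\alpha_k-\alpha_{0k}\|=o_p(1)$. Applied to the true groups alone, the same argument shows that $\widetilde\alpha$ is consistent under equal weights when $x>x^\circ$.

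**Failure in Theorems 2 and 3 and Proposition 1.** In each case, (6.3) gives
$$\ell(\widehat\alpha,\widehat{\mathcal G})\le n(\sigma^2/2-c)\quad\text{w.h.p.} \tag{6.10}$$
For Theorem 2, merge a set $A$ with $x_A>x$ and keep the other true groups. For Theorem 3, use $\mathcal G_0$. For Proposition 1, use one group of share $v+o(1)$ and one containing the rest. Their total limiting cost is below $\sigma^2/2$ when all $\Delta_{kl}$ vanish, and hence when they are small.

By (6.10), some estimated group $G$, with coefficient $b$, has $n^{-1}\|Y_G-X_Gb\|^2\le\sigma^2\nu_G-2c/K$. In particular, $\nu_G$ is bounded away from zero. Suppose that $b'$ has at most $\delta n/L^2$ nonzero entries. Then $D(b)\le\sqrt\delta\|b'\|$, and Lemma 1(i) gives
$$n^{-1/2}\|Y_G-X_Gb\|\ge(1-\delta)\sqrt{\nu_G(\sigma^2+\|b'\|^2)}-\sqrt\delta\|b'\|\ge\sigma\sqrt{(1-\delta)^2\nu_G-\delta}.$$
For small $\delta$, this is a contradiction, which proves the claims about irrelevant variables. The argument also covers $x=0$.

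Now take equal weights and $x^\circ<x<x^*$. If $\mathrm{err}(\mathcal G)$ is below a small constant, every group has $\sigma\sqrt{\nu_G}\le x$. Thus $H_x(r_G)\ge\sigma^2\nu_G/2$, and (6.4) gives $\ell(\alpha,\mathcal G)\ge n\sigma^2/2-o_p(n)$ for all $\alpha$. By (6.10), such a partition is not optimal. ∎

### 6.5. Exact recovery

**Lemma 3.** *Assume (C1)–(C5), with either choice of weights. Let the random pair $(\alpha,\mathcal G)$ satisfy $\ell(\alpha,\mathcal G)\le\ell(\alpha_0,\mathcal G_0)$, $\mathrm{err}(\mathcal G)=o_p(1)$ and $\max_k\|\alpha_k-\alpha_{0k}\|=o_p(1)$. Then w.h.p. $\max_k\|\alpha_k-\alpha_{0k}\|_1\le Cq\sqrt{\log p/n}$, and*
$$\|Y_m-X_m\alpha_l\|^2-\|Y_m-X_m\alpha_k\|^2\ge cn_m\quad\text{for all }m\in\mathcal G_{0k},\ l\ne k. \tag{6.11}$$

*Proof.* Let $\mathcal E$ be the set of wrongly labelled strata.

*Step 1: the cost of wrong labels.* Since $n_{\min}\gg\log n$, chi-squared concentration gives, uniformly in $m\in\mathcal G_{0k}$ and $l$,
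$$\|Y_m-X_m\alpha_{0l}\|^2=n_m\{\sigma^2+\Delta_{kl}^2+o_p(1)\},\qquad\Delta_{kk}=0. \tag{6.12}$$
The size-adapted penalty has derivative at most $\mu\|b\|_1/(2\sqrt N)$ in the group size $N$. This is $o(1)$ when $N\ge cn$ and $\|b\|_1=O(\sqrt q)$. For such coefficients, relabelling $\mathcal E$ therefore changes either penalty by $o(N_{\mathcal E})$. It follows that $\ell(\alpha_0,\mathcal G)\ge\ell(\alpha_0,\mathcal G_0)+cN_{\mathcal E}$, and hence
$$\sum_k\{f_{\mathcal G_k}(\alpha_k)-f_{\mathcal G_k}(\alpha_{0k})\}\le-cN_{\mathcal E}. \tag{6.13}$$

*Step 2: bounds that are uniform in the labels.* Put $\zeta^2=q+(|\mathcal E|+1)\log n$ and $L_1=\sqrt{2\log p}$. By (C5)(i), $\zeta^2\le q+\log n+o(N_{\mathcal E})=o_p(n)$. At most $(Kn)^j$ labellings have $j$ wrong labels. We may therefore apply (F1) and (F2) to all labellings at once, with $t=C\zeta$.

For $G=\mathcal G_k$, let $e=Y_G-X_G\alpha_{0k}$. For a fixed labelling, this vector is independent of $X_{S^c}$. We obtain, w.h.p. and for all $h$,
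$$\|X_Gh\|\ge(\sqrt{N_G}-C\zeta)\|h\|-L_1\|h'\|_1,$$
$$|e^\top X_{G,S^c}h'|\le\|e\|\big(L_1\|h'\|_1+C\zeta\|h\|\big),$$
$$\|X_{G,S}^\top e\|\le\|X_{G,S}^\top\epsilon_G\|+C\|X_{\mathcal E,S}\|^2\le C\big(\sqrt n\,\zeta+N_{\mathcal E}+\zeta^2\big).$$
The first bound uses (F3) with $e(b)=0$, and the first two use (F2) with $B=L_1$. The third uses the fact that $e-\epsilon_G$ vanishes outside $\mathcal E$. By Lemma 1(ii), $\|e\|/\sqrt n\le\sigma\sqrt{\nu_G}+o_p(1)$.

*Step 3: the error bounds.* Take $h=\alpha_k-\alpha_{0k}$ and $D_1=L_1\|h'\|_1/\sqrt n$. By Step 2, the change in the loss, divided by $n$, is at least
$$\{\nu_G-o_p(1)\}\frac{\|h\|^2}2-\{\sigma\sqrt{\nu_G}+\|h\|+o_p(1)\}D_1-C\|h\|\Big(\frac\zeta{\sqrt n}+\frac{N_{\mathcal E}}n\Big).$$
The change in the penalty on $S$, divided by $n$, is at least $-C\sqrt{q\log p/n}\,\|h\|$.

By (C5)(ii), there is $c_0>0$ such that w.h.p.
$$\theta:=\frac{(1+c_0)\sigma\sqrt{N_G}L_1}{\mu\sqrt{W_G}}\le1\qquad\text{and}\qquad(1+c_0)\sigma L_1\le\mu.$$
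For equal weights, the second inequality comes from the largest true group. By (6.1), the penalty outside $S$, divided by $n$, is then at least
$$(1+c_0)\sigma\sqrt{\nu_G}\,D_1-\nu_G\|h\|^2/(2a).$$

Add the three bounds, and use $a>1$, $\|h\|=o_p(1)$ and Young's inequality. This gives
$$n^{-1}\{f_G(\alpha_k)-f_G(\alpha_{0k})\}\ge c(\|h\|^2+D_1)-Cq\log p/n-o_p(1)N_{\mathcal E}/n.$$
Together with (6.13), it shows that $\|h\|^2+D_1\le Cq\log p/n$ for every $k$. The $\ell_1$ bound follows.

*Step 4: individual strata.* Let $s_m=\lceil n_m/\log p\rceil$. By (F1) and a union bound, w.h.p. $\|X_mv\|\le C\sqrt{n_m+\log p}\,\|v\|$ for all $m$ and all $s_m$-sparse $v$. Split $h$ into blocks of size $s_m$, in decreasing order of magnitude. The norms of the blocks sum to at most $\|h\|+\|h\|_1/\sqrt{s_m}$. Hence
$$\|X_mh\|\le C\big(\sqrt{n_m}\|h\|+\sqrt{\log p}\,\|h\|_1\big)=o_p(\sqrt{n_m})$$
uniformly in $m$, by (C5)(i). With (6.12), this proves (6.11). ∎

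We now complete Theorems 2 and 3. By Section 6.4, Lemma 3 applies to $(\widehat\alpha,\widehat{\mathcal G})$ above the respective threshold. Correcting all wrong labels lowers the loss by at least $cN_{\mathcal E}/2$. By Step 1, it changes the penalty by $o(N_{\mathcal E})$. Optimality therefore forces $\mathcal E=\emptyset$.

For Theorem 2(iii), note that (C5)(ii) implies $x>x^\circ$, so Lemma 3 applies to $(\widetilde\alpha,\mathcal G_0)$. By (6.11), $\mathcal G_0$ is the unique best partition throughout a neighborhood of $\widetilde\alpha$. Since $\widetilde\alpha$ minimizes $\ell(\cdot,\mathcal G_0)$, the claim follows. ∎

### 6.6. Proofs of the corollaries

**Corollary 1.** A union $A$ of $j$ groups has $x_A/x^\circ=\sqrt{j+\rho(j-1)}-\sqrt{\rho(j-1)}$. Its cost
$$\psi(j)=H_x\Big(\sigma\sqrt{\{j+\rho(j-1)\}/K}\Big)$$
is concave on $[1,K]$. The condition $x\ge x_A$ is equivalent to $\psi(j)\ge j\sigma^2/(2K)$. If it holds at $j=1$ and $j=K$, it therefore holds for all $j$. This proves (3.2). The second term in (3.2) exceeds one exactly when $K-1>4\rho$.

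Suppose now that $x^*>x^\circ$. For $x^\circ\le x<x^*$, we have $\psi(K)<\sigma^2/2=K\psi(1)$. For $x\le x^\circ$, the ratio $\{K\psi(1)-\psi(K)\}/x$ equals a constant minus $(K-1)x/2$, so it remains positive. By concavity, $\psi(j)>j\psi(K)/K$ for all $1\le j<K$. Merging all groups is thus the only minimizer in (3.1).

By (6.7), the independent random labels associated with $\widehat{\mathcal G}$ must all coincide with probability tending to one. Hence one estimated group contains all but $o_p(n)$ observations. ∎

**Corollary 2.** Fix $k$, and let $X$, $Y$ and $\epsilon$ be the data of $\mathcal G_{0k}$, with $N=n/K$. Put $h=\widehat\alpha_k-\alpha_{0k}$ and
$$z=\widehat\alpha_k+N^{-1}X^\top(Y-X\widehat\alpha_k)=\alpha_{0k}+N^{-1}X^\top\epsilon+(I-N^{-1}X^\top X)h.$$
On the event $\widehat{\mathcal G}=\mathcal G_0$, stationarity gives $|z_j|\le\lambda$ when $\widehat\alpha_{kj}=0$. It gives $|z_j|\ge\lambda$ when $\widehat\alpha_{kj}\ne0$, because $u+p'_\lambda(u)\ge\lambda$ for $u>0$.

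The last term of $z$ is $O_p(\sqrt{\log p/n})\|h\|_1$ in the maximum norm. The entries of $N^{-1}X^\top\epsilon$ are at most $\{1+o_p(1)\}\lambda^\circ$ in absolute value, and those in $S$ are $o_p(\lambda^\circ)$.

For the positive claims, take $\lambda=(1+\delta)\lambda^*$ or $\lambda=(1+\delta)\lambda^\circ$, respectively, with $\delta>0$ so small that $\liminf d_n/\lambda>1$. Condition (C5)(ii) holds because $L/L_1\to1$. Theorems 2 and 3 give $\widehat{\mathcal G}=\mathcal G_0$ w.h.p., and Lemma 3 gives $\|h\|_1=o_p(1)$. Thus w.h.p. $|z_j|>\lambda$ on the true support and $|z_j|<\lambda$ elsewhere.

For the negative claim, pass to a subsequence along which $\lambda/\lambda^*$ converges in $[0,\infty]$. If the limit is below one, Section 6.4 shows that irrelevant variables are selected w.h.p. Otherwise, on the event of two-layer recovery, stationarity on the bounded support gives $\|h\|_1=O_p(\lambda)$. The weakest nonzero coefficient then has $|z_j|\le d_n+o_p(\lambda)<\lambda$. Its estimate must be zero, which contradicts recovery. ∎
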